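# Corrupted Sampling Vectors Can Be Harder than Corrupted Measurements: A Cryptographic Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

In outlier-robust recovery one observes pairs $(a_i,f(a_i))$ with Gaussian $a_i\in\mathbb R^d$, and an adversary tampers either with the measurements alone or with whole pairs. For phase retrieval at a small constant corruption rate, the two problems are almost equally easy. We show that this is not a general principle.

Assuming indistinguishability obfuscation and one-way functions, for every constant $c$ we construct a family of $\pm1$-valued functions with two properties. It can be recovered exactly in polynomial time when a $1/4-d^{-c}$ fraction of the measurements is adversarially flipped, which is essentially the information-theoretic limit. Yet if a $d^{-c}$ fraction of the sampling vectors comes from another distribution, and *every measurement is correct*, no polynomial-time algorithm achieves prediction error below $1/4-d^{-c}$.

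Under the same assumption, a variant with integer-valued measurements shows that waiting for an outlier-free batch is nearly the best general defense. Unconditionally, we show that the penalty is only polynomial for deterministic correlational algorithms that tolerate $L^2$ perturbations of a bounded target.

## 1 Introduction

Many algorithms for signal recovery and learning rely on the sampling vectors having a known distribution, usually Gaussian. Early outlier-robust algorithms kept this assumption and allowed errors only in the measurements [25]. More recent ones also allow errors in the sampling vectors [1, 8, 10].

The starting point of this paper is [1], which solves phase retrieval in nearly-linear time when a small constant fraction of whole pairs is corrupted. It concludes that corrupting the sampling vectors costs almost nothing for that problem, and offers its method as a template for others. Its Appendix C contains a warning: a few altered sampling vectors, with *correct* measurements, break the initialization of [25]. We ask whether such an attack can defeat every efficient algorithm.

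**Definition 1.1 (Recovery Problem).** *Let $\mathcal F_d$ be a family of functions on $\mathbb R^d$, each computed by a polynomial-size circuit. An unknown $f\in\mathcal F_d$ generates samples $(a_i,y_i)$, with independent sampling vectors $a_i\sim\mathcal N(0,I)$ and measurements $y_i=f(a_i)$. To recover $f$ exactly is to output a circuit equal to $f$ everywhere. The error of a hypothesis $\hat f$ is $\mathrm{err}(\hat f)=\Pr_{a\sim\mathcal N(0,I)}[\hat f(a)\ne f(a)]$.*

We compare a very strong attack on the measurements with a very weak attack on the sampling vectors.

**Definition 1.2 (Two Kinds of Corruption).**

- *With **$\eta$-corrupted measurements**, a computationally unbounded adversary sees $f$ and all $n$ samples, and changes at most $\eta n$ of the $y_i$.*
- *With **$\epsilon$-truthful outliers**, the $a_i$ are drawn independently from $(1-\epsilon')\mathcal N(0,I)+\epsilon'Q$, where $\epsilon'\le\epsilon$ and $Q$ may depend on $f$. Every measurement is correct: $y_i=f(a_i)$.*

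Truthful outliers are a special case of Huber contamination and of malicious noise [18]. Up to a factor of two in the rate, they are also a special case of nasty noise [7] and of the model of [1]. Like the semi-random adversary of [9], they only add valid constraints on $f$.

> *If a problem can be solved efficiently with a constant fraction of corrupted measurements, can it also be solved efficiently with a small fraction of corrupted sampling vectors?*

### 1.1 Our Results

The answer is no, under the following assumption.

**Assumption A.** *Indistinguishability obfuscation for circuits and one-way functions exist, both secure against polynomial-size circuits.*

Assumption A follows from well-studied hardness assumptions [16]. Some assumption is unavoidable, because truthful outliers do not hinder an algorithm that can find a small circuit consistent with the data.

**Theorem 1.3 (Main).** *Suppose Assumption A holds. For every constant $c>0$ and dyadic rational $\beta\in(0,1)$, there are families $\mathcal F_d$ of $\pm1$-valued functions with the following properties for large $d$.*

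*(a) A polynomial-time algorithm recovers every $f\in\mathcal F_d$ exactly from $\mathrm{poly}(d)$ samples with $\eta$-corrupted measurements, for all $\eta\le\frac12\min(\beta,1-\beta)-d^{-c}$.*

*(b) Given any distribution on $\mathbb R^d\times\{\pm1\}$ with marginal $\mathcal N(0,I)$, a polynomial-time algorithm finds $\hat f$ with $\Pr[\hat f(a)\ne y]\le \mathrm{opt}/\beta+d^{-c}$. Here $\mathrm{opt}=\min_{f\in\mathcal F_d}\Pr[f(a)\neq y]$.*

*(c) There is a distribution over targets $f\in\mathcal F_d$ with $d^{-c}$-truthful outliers on which every polynomial-size learner, given any polynomial number of samples, has $\mathrm{err}(\hat f)\ge\frac{1-\beta}2-d^{-c}$ except with negligible probability.*

*The algorithms in (a) and (b) succeed with probability $1-2^{-\Omega(d)}$.*

Three choices of $\beta$ are of interest.

- For $\beta=1/2$, part (a) tolerates corruption up to $1/4-d^{-c}$. This is essentially optimal. Any family of $\pm1$-valued functions of growing size has two members at distance at most $1/2+o(1)$, and a $1/4+o(1)$ fraction of flips confuses them.
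- For $\beta$ near $1$, the family is agnostically learnable within a factor arbitrarily close to $1$. Truthful outliers still force constant error.
- For $\beta$ near $0$, a constant fraction of flips is harmless, while truthful outliers make prediction barely better than guessing.

The functions depend only on the signs of the coordinates, so the theorem also holds for the uniform distribution on the hypercube. The family is artificial, and it is chosen after $c$ and $\beta$.

With richer measurements, we can locate the outlier rate at which hardness can begin.

**Theorem 1.4 (Nearly Sharp Rate).** *Suppose Assumption A holds, and fix $\delta\in(0,1/2)$. There are families of functions with $\mathrm{poly}(d)$-bit integer values, and a sample size $n=\mathrm{poly}(d)$, such that:*

*(a) a polynomial-time algorithm recovers every member exactly, with probability $1-2^{-\Omega(d)}$, from $n$ samples with $(1/2-\delta)$-corrupted measurements;*

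*(b) for some distribution over targets with $n^{-1+\delta}$-truthful outliers, every polynomial-size learner, given any polynomial number of samples, has error at least $1/2-\delta$ except with negligible probability.*

By contrast, truthful outliers at rate $O(\log n/n)$ never cause such hardness. Among polynomially many batches of size $n$, one is free of outliers with high probability. One can run the algorithm on every batch and test the outputs on fresh samples. So this trivial reduction is optimal, up to a factor $n^\delta$ in the rate.

Our last result is positive and unconditional. A *correlational algorithm* for a distribution $D$ is deterministic, runs for at most $T$ steps, and adaptively submits circuits $q$ with values in $[-1,1]$. Call it *$(\eta,\tau)$-robust* if it solves its task for the target $f$ whenever there is a single $\psi$ with $\|\psi-f\|_{L^2(D)}\le\eta$ such that each query $q$ is answered within $\tau$ of $\mathbb E_D[\psi q]$.

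**Theorem 1.5 (Correlational Algorithms).** *Let $D$ be efficiently samplable, and let the targets take values in $[-1,1]$. Suppose a task has an $(\eta,\tau)$-robust correlational algorithm. Then it can be solved with probability $0.99$, in time $\mathrm{poly}(T,d,1/\tau)$, from independent samples of any distribution within total variation distance $\eta^2/16$ of the law of $(a,f(a))$, $a\sim D$.*

### 1.2 Our Approach and Techniques

Part of the domain stores an obfuscated program $\Pi$ under an error-correcting code. On the rest, the target is determined by a pseudorandom function $g$. The program takes a batch of labeled points. It lets its user evaluate $g$ if slightly more than half of the labels are right and *no point lies in a secret, exponentially sparse poisoned set*.

Flipping measurements cannot move a point into this set, so almost any batch works. A few truthful outliers from the set spoil almost every batch.

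The difficulty is the security proof. Indistinguishability obfuscation hides only the difference between equivalent programs. Our program is not equivalent to one that always refuses, and the learner's own data contain many accepted batches. We proceed in two steps.

**Step 1: Making the data independent of a seed.** A random seed $\sigma$ affects both the labels of ordinary points and the poisoned set. We introduce *marked* points, whose labels do not depend on $\sigma$. Poisoned points are marked, but most marked points are harmless. One sample at a time, we replace the clean samples by harmless marked points. At the end, the outliers and the converted samples together form the uniform distribution on marked points. The data then carry no information about $\sigma$.

**Step 2: Decoding the seed from any accepted batch.** If an accepted batch has few marked points, its labels give a noisy codeword of $\sigma$. If it has many, the fact that none is poisoned rules out almost all seeds. In both cases $\sigma$ can be list-decoded. So the program can be rewritten to store only a cryptographic lock that $\sigma$ opens. We replace this by a lock that nothing opens, and the program then refuses every batch.

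### 1.3 Related and Prior Works

**Robust Recovery.** Corrupted sampling vectors are handled for phase retrieval and some single-index models in [1, 8, 10]. For matrix sensing, [21] gives statistical query evidence of a polynomial cost in samples. For noisy regression, clean covariates permit better statistical rates [12].

**Comparing Noise Models.** In distribution-free learning, an agnostic learner [19] automatically tolerates outliers in the inputs, so our question concerns a fixed marginal. The closest work is by Blanc, Huang, Malkin and Servedio [4]. They separate nasty from malicious noise computationally for a fixed marginal. Both of those models can corrupt inputs. Blanc and Valiant [5] show that adaptive and oblivious adversaries are polynomially equivalent.

Klivans, Stavropoulos, Tian and Vasilyan [20] show that low-degree $L^2$ approximability suffices for learning under contamination. Theorem 1.5 uses the filtering method [13, 20] with adaptive queries. To our knowledge, no superpolynomial separation between corrupted measurements and a vanishing fraction of corrupted inputs was known for a fixed samplable marginal.

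**Cryptographic Tools.** Punctured programs, hidden sparse triggers and the swapping argument in Step 1 come from Sahai and Waters [23]. Decoding a secret and checking it against a one-way image is the idea of fuzzy commitment [17]. Decoding from excluded symbols is a zero-error list-decoding problem of the kind studied by Elias [14]. Storing an encoded key in part of a concept's domain is a standard device; see, for example, [11].

## 2 Preliminary and Background

**Notation.** Let $[n]=\{1,\dots,n\}$, and let $\sigma_{\le j}$ be the length-$j$ prefix of a string $\sigma$. The security parameter is $\lambda=\lfloor d/3\rfloor$. A quantity is *negligible* if it is $d^{-\omega(1)}$. Two distributions are *indistinguishable* if polynomial-size circuits have negligible advantage in telling them apart.

**Obfuscation [2].** An obfuscator $\mathcal O$ maps a circuit, in polynomial time, to a random circuit computing the same function. If $C_0$ and $C_1$ have equal size and compute the same function, then $\mathcal O(C_0)$ and $\mathcal O(C_1)$ are indistinguishable. By averaging, this remains true for randomly generated pairs with side information.

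We pad all circuits below, and their obfuscations, to fixed polynomial sizes. These sizes do not depend on the number of samples.

**Puncturable Pseudorandom Functions [6, 23].** One-way functions yield pseudorandom functions $F_K$, with any polynomial input and output lengths, that can be punctured. For a set $S$ of at most two inputs chosen independently of $K$, a punctured key evaluates $F_K$ outside $S$, and the values on $S$ remain pseudorandom given this key.

The next two lemmas are standard. Appendix A contains their proofs.

**Lemma 2.1 (Reprogramming).** *Suppose a polynomial-time experiment uses $K$ only through evaluations of $F_K$, made directly or inside a circuit that it obfuscates. Let $S$ be as above. Giving $F_K$ fresh uniform values on $S$, in all its uses, changes the output indistinguishably.*

**Lemma 2.2 (Locks).** *Under Assumption A, there are efficient randomized maps $\mathrm{Lock}$ and $\mathrm{Dummy}$ on $\{0,1\}^\lambda$, and an efficient test of whether a string "opens" their output. Except with negligible probability, $s$ is the only string that opens $\mathrm{Lock}(s)$, and no string opens $\mathrm{Dummy}(s)$. For uniform $s$, the two outputs are indistinguishable.*

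**List-Decodable Codes.** We use a Reed–Solomon code concatenated with the Hadamard code.

**Lemma 2.3 ([24]).** *For all $k$ and $\gamma\in(0,1)$, there is an efficiently computable code $E:\{0,1\}^k\to\{\pm1\}^\ell$, where $\ell$ is a power of two and $k/\gamma^2\le\ell\le\mathrm{poly}(k/\gamma)$. Distinct codewords have normalized inner product in $[0,\gamma]$. All messages whose codewords agree with a given word in at least a $1/2+\gamma/2$ fraction of positions can be listed in time $\mathrm{poly}(k/\gamma)$.*

## 3 The Separation

This section gives the construction, states two key lemmas, and derives Theorems 1.3 and 1.4 from them.

**Parameters.** Fix $\gamma,\epsilon\in[d^{-O(1)},1/10]$. Let $\ell$ be the length in Lemma 2.3 for $k=\lambda$. Let $m$ be the power of two in $[2\lambda/\epsilon,4\lambda/\epsilon)$. Let $t$ be the least power of two that is at least $\max(\ell,16\lambda m/\gamma)$. Put $L=\lceil m(2\ln m+8/\gamma)\rceil$.

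**Points.** A point of the set $X$ is a pair $x=(z,v)$, where $z=(i,u)\in[t]\times\{0,1\}^\lambda$ and $v\in\{0,1\}^\lambda$. We call $z$ its *nonce* and $i$ its *slot*.

**The secret.** The secret $\theta=(K,K',\sigma,h)$ has four independent parts:

- a key $K$ for a puncturable function $F_K(z)=(\mathrm{tag}(z),\mathrm{type}(z))\in\{0,1\}^\lambda\times[m]^\lambda$;
- a key $K'$ for a puncturable function $H=H_{K'}:X\to\{\pm1\}$;
- a uniform seed $\sigma\in\{0,1\}^\lambda$, which defines $w\in\{\pm1\}^t$ as $t/\ell$ copies of $E(\sigma)$;
- independent hash functions $h_1,\dots,h_t:\{0,1\}^{\le\lambda}\to[m]$, each $L$-wise independent.

A point $(z,v)$ is **marked** if $v=\mathrm{tag}(z)$. A nonce $z$ in slot $i$ is **bad** if $\mathrm{type}(z)_j=h_i(\sigma_{\le j})$ for some $j\in[\lambda]$. A point is **poisoned** if it is marked and its nonce is bad. For $x$ in slot $i$, define

$$
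g(x)=\begin{cases}H(x)&\text{if $x$ is marked},\\ w_i\,H(x)&\text{otherwise.}\end{cases}
$$

**The program.** A *batch* is a tuple $\omega=(x_i,y_i)_{i\in[t]}$ with $x_i$ in slot $i$ and $y_i\in\{\pm1\}$. It is **accepted** if no $x_i$ is poisoned and $y_i=g(x_i)$ for at least $(1/2+\gamma)t$ indices. Let

$$
C_\theta(\omega,x)=\begin{cases}g(x)&\text{if $\omega$ is accepted},\\ \bot&\text{otherwise,}\end{cases}
\qquad \Pi=\mathcal O(C_\theta).
$$

Let $C_\bot$ be the circuit that always outputs $\bot$. Let $E(\Pi)\in\{\pm1\}^{\ell'}$ be the encoding of the string $\Pi$ under Lemma 2.3. Both $t$ and $\ell'$ are at least $\lambda/\gamma^2$.

**The outliers.** To sample from $P_\theta$, draw a uniform nonce $z$. If it is bad, output $(z,\mathrm{tag}(z))$. Otherwise output an independent uniform point $(z',v')$. Thus $P_\theta$ is the uniform distribution contaminated at rate $\epsilon_\theta=\Pr_z[z\text{ is bad}]$.

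**Lemma 3.1 (Robust Decoding).** *Fix any $\theta$ and $\Pi$. Suppose an adversary, after seeing all the data, flips at most a $1/2-3\gamma$ fraction of the labels. Each of the following takes polynomial time and succeeds with probability $1-2^{-\Omega(d)}$.*

*(i) From $n\ge2\ell'\lambda/\gamma^2$ pairs $(j,E(\Pi)_j)$ with independent uniform $j$, compute a list containing $\Pi$.*

*(ii) From $n\ge2t\lambda/\gamma^2$ pairs $(x,g(x))$ with independent uniform $x$, where $n=\mathrm{poly}(d)$, compute an accepted batch.*

**Lemma 3.2 (Pseudorandomness).** *Suppose Assumption A holds, and let $\theta$ be random. Then $\epsilon_\theta\le\epsilon$ except with negligible probability. For every $N=\mathrm{poly}(d)$, the following are indistinguishable:*

- *$\Pi$, together with $N$ independent pairs $(x,g(x))$ with $x\sim P_\theta$;*
- *$\mathcal O(C_\bot)$, together with $N$ independent uniform elements of $X\times\{\pm1\}$.*

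Sections 4 and 5 prove these lemmas.

*Proof of Theorem 1.3.* Set $\gamma=\epsilon=d^{-c}/20$. From the signs of disjoint groups of coordinates of $a$, read a bit $b$ with $\Pr[b=0]=\beta$, a uniform index $j\in[\ell']$, and a uniform point $x\in X$. This uses $2\lambda+O(\log d)\le d$ coordinates. Let $\mathcal F_d$ consist of the functions

$$
f(a)=E(\Pi)_j\cdot g(x)^b
$$

for all $\theta$ and all possible outputs $\Pi$ of $\mathcal O(C_\theta)$.

*The list of candidates.* Apply Lemma 3.1(i) to the samples with $b=0$. For each listed $\Pi'$, multiply the labels of the samples with $b=1$ by $E(\Pi')_j$, and apply Lemma 3.1(ii) to obtain a batch $\omega'$. Form the candidate

$$
f'(a)=E(\Pi')_j\cdot\Pi'(\omega',x)^b,
$$

reading $\bot$ or a malformed output as $+1$. If at most a $1/2-3\gamma$ fraction of the labels is wrong in each of the two regions, the candidate for $\Pi'=\Pi$ equals $f$.

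All candidates have descriptions of $B=\mathrm{poly}(d)$ bits. Take $n$ to be a large multiple of $(B+\ell'+t)d/\gamma^2$. By Chernoff and union bounds, the following hold except with probability $2^{-\Omega(d)}$:

- Each region receives at least $1-\gamma$ times its expected number of samples.
- Every $B$-bit hypothesis has empirical disagreement within $\gamma$ of its expectation. Disagreement is measured against $f$ in (a) and against $y$ in (b).

*(a)* For $\mu\in\{\beta,1-\beta\}$ we have $\eta\le\mu/2-20\gamma\le(1/2-3\gamma)(1-\gamma)\mu$. Hence $f$ is a candidate. Output the candidate that disagrees with the fewest labels.

Every other candidate has $\Pi'\neq\Pi$. Since $j$ is independent of $(b,x)$, Lemma 2.3 gives $|\mathbb E[ff']|\le\gamma$. So $f'$ disagrees with at least a $1/2-2\gamma-\eta>\eta$ fraction of the labels, and $f$ is selected.

*(b)* Add the two constant functions to the candidates. For each $\Pi'$, also add the two functions that equal $E(\Pi')_j$ on $\{b=0\}$ and are constant on $\{b=1\}$.

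Let $f$ attain $\mathrm{opt}$, with conditional errors $e_0$ and $e_1$ in the two regions, so that $\mathrm{opt}=\beta e_0+(1-\beta)e_1$. The empirical conditional errors are within $\gamma$ of these except with probability $2^{-\Omega(d)}$. There are three cases.

- If $e_0>1/2-4\gamma$, a constant function has error at most $1/2\le\mathrm{opt}/\beta+4\gamma$.
- If $e_0\le1/2-4\gamma<e_1$, then $\Pi$ is listed. Some candidate has error at most $\beta e_0+(1-\beta)/2\le\mathrm{opt}+4\gamma$.
- Otherwise $f$ itself is a candidate.

Choosing the empirically best candidate adds at most $2\gamma$.

*(c)* Draw $x$ from $P_\theta$, and leave the other signs and all magnitudes of $a$ unchanged. By Lemma 3.2, these are $\epsilon$-truthful outliers for all but a negligible fraction of $\theta$, which we discard.

The samples $(a,f(a))$ can be generated efficiently from $\Pi$ and the pairs $(x,g(x))$. Apply the same procedure to the second distribution in Lemma 3.2, and call the result the *null data*. In the null data, $a$ is exactly Gaussian, and the labels with $b=1$ are independent fair coins.

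Run the learner, then measure its error on $\lceil d/\gamma^2\rceil$ further samples. On null data the result is at least $(1-\beta)/2-\gamma$, except with negligible probability. By Lemma 3.2 the same holds on the real data. So the error under the contaminated distribution is at least $(1-\beta)/2-2\gamma$, and $\mathrm{err}(\hat f)\ge(1-\beta)/2-2\gamma-\epsilon$. $\square$

*Proof of Theorem 1.4.* Let $\gamma=\delta/5$ and $\epsilon=d^{-c}$, with $c$ large enough that $\ell\le d^c$ and $(c+3)(1-\delta)<c$. Read $x$ from the signs of $a$, and let $f(a)$ be an integer encoding the pair $(\Pi,g(x))$. Take $n=\lceil2t\lambda/\gamma^2\rceil=O(d^{c+3})$, so that $\epsilon\le n^{-1+\delta}$ for large $d$.

With $(1/2-\delta)$-corrupted measurements, a majority vote recovers $\Pi$. Lemma 3.1(ii) then gives $\omega$ with $\Pi(\omega,\cdot)=g$, which proves (a). For (b), argue as in Theorem 1.3(c). The last bit of each null label is a fair coin, so the error is at least $1/2-2\gamma-\epsilon\ge1/2-\delta$. $\square$

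The same data also defeat testable learning [22], in which a learner may reject a non-Gaussian input.

**Corollary 3.3.** *Under Assumption A, no polynomial-time algorithm for the family of Theorem 1.3 has both of the following properties.*

- *It accepts with probability at least $0.9$ whenever the marginal is $\mathcal N(0,I)$.*
- *On every distribution labeled exactly by some $f\in\mathcal F_d$, the probability that it accepts and has error above $(1-\beta)/4$ on that distribution is at most $0.1$.*

*Proof.* On null data, with probability at least $0.9-o(1)$, it accepts and has test error at least $(1-\beta)/2-\gamma$. By Lemma 3.2 it does the same on the truthful data. $\square$

## 4 Decoding from Corrupted Measurements

*Proof of Lemma 3.1.* Group the samples into $s$ cells: by index $j$ in (i), where $s=\ell'$, and by slot in (ii), where $s=t$. Each cell has expected size $n/s\ge2\lambda/\gamma^2$. Except with probability $se^{-\lambda}$, every cell contains at least $(1-\gamma)n/s$ samples.

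After the adversary has acted, choose one sample uniformly from each cell. The expected fraction of chosen samples with a wrong label is at most

$$
\frac{1/2-3\gamma}{1-\gamma}\le\frac12-2\gamma .
$$

The choices are independent and $s\ge\lambda/\gamma^2$. By Hoeffding's inequality, the fraction is at most $1/2-\gamma$ except with probability $e^{-2\lambda}$.

For (i), apply the list decoder to the chosen labels. For (ii), a uniform point is marked with probability exactly $2^{-\lambda}$, and the adversary cannot change the points. So no sample is poisoned, except with probability $n2^{-\lambda}$, and the chosen samples form an accepted batch. $\square$

## 5 Hiding the Target with Truthful Outliers

This section proves Lemma 3.2. Let $M_\theta$ be the distribution of $(z,\mathrm{tag}(z))$ for a uniform nonce $z$.

**Lemma 5.1 (Marking).** *The joint distribution of $\Pi$ and $N=\mathrm{poly}(d)$ labeled samples from $P_\theta$ is indistinguishable from that of $\Pi$ and $N$ labeled samples from $M_\theta$.*

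*Proof.* Generate each sample from two uniform nonces and a uniform string; $M_\theta$ uses only the first nonce. The $2N$ nonces are distinct except with negligible probability, so we draw them without replacement.

By a hybrid argument, it suffices to change one sample while each of the others is drawn from $P_\theta$ or $M_\theta$. Let $z,z',v'$ be the randomness of this sample. It follows $P_\theta$ in World 0 and $M_\theta$ in World 1. We modify both worlds by indistinguishable steps until they coincide.

*Step 1: fresh values for $F$.* By Lemma 2.1, give $F_K$ fresh uniform values $(v,r)$ at $z$ and $(v'',r')$ at $z'$.

If $z$ is bad, both worlds show the point $(z,v)$ and are identical. The probability that $z$ is not bad is $(1-1/m)^\lambda$, whatever the values of the variables other than $r$. Condition on this event. The joint law of the other variables is unchanged, and $r$ has no further role. World 0 now shows $(z',v')$ with its label, and World 1 shows $(z,v)$ with its label.

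*Step 2: removing two exceptional labels.* Define $g^\circ$ to equal $g$, except that $g^\circ(x)=w_iH(x)$ for *all* points $x$ with nonce $z$ or $z'$, where $i$ is the slot of $x$. The two functions can differ only at $(z,v)$ and $(z',v'')$. We claim that $g$ can be replaced by $g^\circ$, both in the circuit and in the labels.

These two points are independent of $K'$. Apply Lemma 2.1 to $H$ at these points, in the experiment with $g$ and in the experiment with $g^\circ$. In both, the labeling function now takes independent uniform values at the two points. So we can couple the experiments to have the same labeling function. The samples are then identical and the circuits are equivalent, and the security of $\mathcal O$ proves the claim. We continue with $g^\circ$ and the original $H$.

*Step 3: removing a possible poisoned point.* No point with nonce $z$ is poisoned. The only point with nonce $z'$ that can be poisoned is $(z',v'')$. We may therefore rewrite the circuit so that it does not contain $v$, and uses $v''$ only to test equality with the second component of a point.

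Replace this equality test by the test of whether that component opens $\mathrm{Lock}(v'')$. The circuit is equivalent except with negligible probability. The string $v''$ is uniform and appears nowhere else, so we may replace the lock by $\mathrm{Dummy}(v'')$. The test then never succeeds, and we delete it.

*Conclusion.* On the nonces $z$ and $z'$, the final circuit uses the labels $w_iH(x)$ and declares no point poisoned. Elsewhere it follows the original rules. It depends on these nonces only through the unordered pair $\{z,z'\}$, and the other samples do not use them. The strings $v$ and $v'$ are uniform and independent of the circuit and the other samples. Exchanging $(z,v)$ with $(z',v')$ therefore turns World 0 into World 1. $\square$

**Lemma 5.2 (Seed Extraction).** *With probability at least $1-2^{-\lambda}$ over $h$, the following holds. A polynomial-size circuit, built efficiently from $(K,K',h)$ alone, maps each batch $\omega$ to a list containing every $\sigma$ for which $\omega$ is accepted under $(K,K',\sigma,h)$.*

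*Proof.* We first show that $h$ has the following property with the stated probability.

$(\ast)$ For every set $S$ of $L$ strings of a common length $j\le\lambda$, and every $J\subseteq[t]$ with $|J|\ge\gamma t/2$, some $i\in J$ has $h_i(S)=[m]$.

For fixed $S$ and $i$, we have $\Pr[h_i(S)\neq[m]]\le me^{-L/m}\le e^{-L/(2m)}$. So a fixed pair $(S,J)$ violates $(\ast)$ with probability at most $e^{-L\gamma t/(4m)}$. Our parameters give $L\gamma t/(8m)\ge\max(t,2\lambda L)$. A union bound shows that $(\ast)$ fails with probability at most

$$
\lambda\,2^{\lambda L}\,2^t\,e^{-t-2\lambda L}\le2^{-\lambda}.
$$

Assume $(\ast)$, and let $\omega=(x_i,y_i)_{i\in[t]}$ be accepted under $\sigma$. Write $z_i$ for the nonce of $x_i$. From $K$, the circuit computes the set $J$ of slots holding marked points.

*Case 1: $|J|<\gamma t/2$.* For $i\notin J$, a correct label satisfies $y_iH(x_i)=w_i$. So the word $(y_iH(x_i))_i$ agrees with $w$ in at least $(1/2+\gamma/2)t$ positions. At least one of its $t/\ell$ blocks has this relative agreement with $E(\sigma)$. The circuit list-decodes every block.

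*Case 2: $|J|\ge\gamma t/2$.* The circuit builds the seed one bit at a time. Let $S_0$ contain only the empty string. Let $S_j$ consist of the one-bit extensions $p$ of strings in $S_{j-1}$ that satisfy

$$
h_i(p)\ne\mathrm{type}(z_i)_j\qquad\text{for all }i\in J.
$$

No point of $\omega$ is poisoned, so $\sigma_{\le j}\in S_j$ for every $j$. For each $i\in J$, the set $h_i(S_j)$ misses a value, so $(\ast)$ gives $|S_j|<L$. Hence $S_\lambda$ is computed in polynomial time and contains $\sigma$. $\square$

*Proof of Lemma 3.2.* If $F_K$ were a truly random function, distinct nonces would be bad independently, each with probability at most $\lambda/m\le\epsilon/2$. Consider the test that samples $\lceil\lambda/\epsilon\rceil$ nonces and checks whether more than a $3\epsilon/4$ fraction is bad. It passes with negligible probability for a random function, and with probability $1-o(1)$ whenever $\epsilon_\theta>\epsilon$. Since $F_K$ is pseudorandom, $\Pr[\epsilon_\theta>\epsilon]$ is negligible.

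For the main claim, we make four indistinguishable changes.

1. By Lemma 5.1, draw all samples from $M_\theta$. Each is now a point $x=(z,\mathrm{tag}(z))$ with label $H(x)$. The samples are independent of $\sigma$.

2. Let $Y=\mathrm{Lock}(\sigma)$. Replace $C_\theta$ by the following circuit, which stores only $(K,K',h,Y)$. It computes the list of Lemma 5.2. If some listed $\sigma'$ opens $Y$, it runs $C_{(K,K',\sigma',h)}$, and otherwise it outputs $\bot$. Except with negligible probability, only $\sigma$ opens $Y$, and $\sigma$ is listed whenever $C_\theta$ accepts. The two circuits are then equivalent.

3. The uniform seed $\sigma$ now enters the experiment only through $Y$. Replace $Y$ by $\mathrm{Dummy}(\sigma)$. The circuit always outputs $\bot$, so replace it by $C_\bot$.

4. The keys $K$ and $K'$ are now used only to produce tags and labels, at nonces that are distinct except with negligible probability. Replace these tags and labels by uniform values.

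The result is the second distribution in the lemma. $\square$

## 6 Correlational Algorithms

*Proof of Theorem 1.5.* Let $D_f$ be the clean law, and let $D'$ be the corrupted law, with labels clipped to $[-1,1]$. Let $\epsilon\le\min(1,\eta^2/16)$ be their total variation distance. Write $D'=G+R$, where $0\le G\le D_f$ has mass $1-\epsilon$ and $R\ge0$ has mass $\epsilon$. Set $\kappa=\tau^2/8$.

Maintain a weight function $W(a)\in[0,1]$, initially $1$. In each round, do the following.

1. Run the given algorithm from the start. Answer each query $q$ with an estimate of $\mathbb E_{D'}[Wyq]$ accurate to $\tau/2$.
2. Let $\mathbf q$ be the vector of the queries made. Estimate the matrix $\mathbb E_{D'}[W\mathbf q\mathbf q^\top]-4\,\mathbb E_D[\mathbf q\mathbf q^\top]$ within $\kappa/2$ in spectral norm.
3. If the estimate has no eigenvalue above $\kappa$, return the algorithm's output. Otherwise take a unit top eigenvector $u$, put $p=\langle u,\mathbf q\rangle$, and replace $W$ by $W(1-p^2/T)$.

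The update is valid because $p^2\le T$. At each update,

$$
\mathbb E_{D'}[Wp^2]\ge4\,\mathbb E_D[p^2]+\kappa/2 .
$$

So the update removes mass at least $\kappa/(2T)$ from $WD'$, and at most a quarter of that mass comes from $WG$. There are therefore at most $2T/\kappa$ updates. The total mass removed from $G$ is at most a third of that removed from $R$, hence at most $\epsilon/3$. With $\mathrm{poly}(T,1/\tau)$ fresh samples for each estimate, all estimates are accurate with probability $0.99$.

Consider the last round. For every vector $u$ and $p=\langle u,\mathbf q\rangle$, we have $\mathbb E_{D'}[Wp^2]\le4\|p\|_{L^2(D)}^2+2\kappa\|u\|_2^2$. Define the linear functional

$$
\Lambda(u)=\mathbb E_{D'}[Wyp]-\mathbb E_D[fp]=\int Wyp\,dR-\int yp\,d(D_f-WG).
$$

The measure $D_f-WG$ lies between $0$ and $D_f$, and has mass at most $4\epsilon/3$. Applying Cauchy–Schwarz to each integral gives

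$$
|\Lambda(u)|\le4\sqrt\epsilon\,\|p\|_{L^2(D)}+\tfrac\tau2\|u\|_2 .
$$

By the Hahn–Banach theorem, $\Lambda(u)=\mathbb E_D[\xi p]+\langle e,u\rangle$ for all $u$, where $\|\xi\|_{L^2(D)}\le4\sqrt\epsilon\le\eta$ and $\|e\|_2\le\tau/2$.

Thus every answer in the last round is within $\tau$ of $\mathbb E_D[(f+\xi)q]$. The algorithm is $(\eta,\tau)$-robust, so its output solves the task. $\square$

## 7 Conclusions and Future Directions

Under Assumption A, robustness to corrupted measurements does not imply robustness to corrupted sampling vectors. This holds even for Gaussian inputs, one-bit measurements, and a vanishing fraction of correctly labeled outliers. Results such as [1] must therefore rely on the structure of the problem. Theorem 1.5 identifies one structure that suffices.

Three questions remain open. Can the separation be based on one-way functions alone? Can the agnostic guarantee be strengthened to $\mathrm{opt}+\alpha$ in time $\mathrm{poly}(d,1/\alpha)$ for every $\alpha$? Does Theorem 1.5 extend to statistical query algorithms that tolerate only label flips?

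## References

[1] Anonymous. Outlier-robust phase retrieval in nearly-linear time. Submission to NeurIPS, 2025.

[2] B. Barak, O. Goldreich, R. Impagliazzo, S. Rudich, A. Sahai, S. Vadhan, and K. Yang. On the (im)possibility of obfuscating programs. *J. ACM*, 2012.

[3] N. Bitansky, O. Paneth, and D. Wichs. Perfect structure on the edge of chaos. In *TCC*, 2016.

[4] G. Blanc, Y. Huang, T. Malkin, and R. A. Servedio. Is nasty noise actually harder than malicious noise? arXiv:2511.09763, 2025.

[5] G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. In *STOC*, 2025.

[6] D. Boneh and B. Waters. Constrained pseudorandom functions and their applications. In *ASIACRYPT*, 2013.

[7] N. H. Bshouty, N. Eiron, and E. Kushilevitz. PAC learning with nasty noise. *Theoret. Comput. Sci.*, 2002.

[8] A. Buna and P. Rebeschini. Robust gradient descent for phase retrieval. In *AISTATS*, 2025.

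[9] Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. In *COLT*, 2018.

[10] S. Das, S. Chatterjee, and J. Batra. Convex basins in single-index model loss landscapes: Applications to robust recovery under strong adversarial corruption. arXiv:2605.29497, 2026.

[11] S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM J. Comput.*, 1999.

[12] I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia, and D. Xie. Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228, 2026.

[13] I. Diakonikolas and D. M. Kane. *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.

[14] P. Elias. Zero error capacity under list decoding. *IEEE Trans. Inf. Theory*, 1988.

[15] O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. In *STOC*, 1989.

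[16] A. Jain, H. Lin, and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. In *STOC*, 2021.

[17] A. Juels and M. Wattenberg. A fuzzy commitment scheme. In *CCS*, 1999.

[18] M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM J. Comput.*, 1993.

[19] M. Kearns, R. Schapire, and L. Sellie. Toward efficient agnostic learning. *Machine Learning*, 1994.

[20] A. R. Klivans, K. Stavropoulos, K. Tian, and A. Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. arXiv:2505.20177, 2025.

[21] S. Li, Y. Cheng, I. Diakonikolas, J. Diakonikolas, R. Ge, and S. Wright. Robust second-order nonconvex optimization and its application to low rank matrix sensing. In *NeurIPS*, 2023.

[22] R. Rubinfeld and A. Vasilyan. Testing distributional assumptions of learning algorithms. In *STOC*, 2023.

[23] A. Sahai and B. Waters. How to use indistinguishability obfuscation: Deniable encryption, and more. In *STOC*, 2014.

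[24] M. Sudan, L. Trevisan, and S. Vadhan. Pseudorandom generators without the XOR lemma. *J. Comput. Syst. Sci.*, 2001.

[25] H. Zhang, Y. Chi, and Y. Liang. Provable non-convex phase retrieval with outliers: Median truncated Wirtinger flow. In *ICML*, 2016.

## A Omitted Proofs in Section 2

*Proof of Lemma 2.1.* Implement $F_K$ by the key punctured at $S$, together with a table of its true values on $S$. The obfuscated circuit computes the same function, so this change is indistinguishable. The experiment can now be run from the punctured key and the table alone. By the security of puncturing, the table can be replaced by uniform values. Finally, restore the full key for evaluations outside $S$, which again preserves the function computed. $\square$

*Proof of Lemma 2.2.* By [3], Assumption A yields an efficiently samplable one-way function $\varphi$ that is injective except with negligible probability. By padding, we may take its domain to be $\{0,1\}^\lambda$. For uniform $\rho\in\{0,1\}^\lambda$, with inner products modulo $2$, put

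$$
\mathrm{Lock}(s)=(\varphi,\varphi(s),\rho,\langle\rho,s\rangle),\qquad
\mathrm{Dummy}(s)=(\varphi,\varphi(s),\rho,\langle\rho,s\rangle\oplus1).
$$

A string $s'$ opens $(\varphi,y,\rho,b)$ if $\varphi(s')=y$ and $\langle\rho,s'\rangle=b$. Injectivity gives the claims about openings. Indistinguishability for uniform $s$ is the Goldreich–Levin theorem [15]. $\square$
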